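# Convergence Rates of the (1, λ) Evolutionary Algorithm for Nonsmooth Convex Objective Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(1,\lambda)$ evolutionary algorithm samples $\lambda\ge2$ points uniformly on a sphere around the current point of $\mathbb R^n$, $n\ge2$, and moves to the best of them. Its speed on smooth functions is described by a constant $M$, the mean gain of the best of $\lambda$ unit mutations on a linear function. This work asks whether $M$ retains its meaning when the objective function has kinks. Three results are obtained. First, linear functions are the worst case for selection: if the gradients of a Lipschitz function in the mutation ball stay away from zero and have cosine at least $\gamma>0$ with a fixed direction, then the selected unit mutation moves against that direction by at least $\gamma M$ on average. Second, step lengths proportional to the distance from the minimum give a convergence rate of at most $1-M^2/((1+2M)Q)$ for every convex function lying between two round paraboloids with common vertex and curvature ratio $Q$. Third, the best worst-case rate for this class, over all step length rules, is $1-(1+o(1))M^2/Q$ for fixed $Q$, $n\to\infty$ and $\log\lambda=o(n)$. For fixed $n\ge3$, the gap between one and the best worst-case rate in mean is of order $\min\{1,\lambda^{2/(n-1)}/Q\}$.

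## 1 Introduction

An evolutionary algorithm (EA) with rank-based selection never computes a derivative. Nevertheless, the estimates of its speed usually rest on one: the objective function is replaced by its tangent plane near the parent, selection is evaluated for this linear function, and the remainder is charged as a loss.

Rudolph (1997) carried out this program for the $(1,\lambda)$–EA with mutations on a sphere. For strongly convex functions with Lipschitz gradient and condition number $Q$ he obtained the convergence rate $1-M^2/Q^2$, where $M=M_{\lambda,n}$ is the expected maximum of $\lambda$ Beta random variables. He also determined the behavior of $M$ for large $n$ and for large $\lambda$. His proof uses the two quadratic bounds defining the function class mostly at the minimum point. Only the linearization around the parent needs the upper bound elsewhere. This suggests a question: does a constant that is defined by linear functions still govern the algorithm when no linearization is available?

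Later work does not settle this. Explicit rates for the $(1+1)$–EA are known for quadratic functions (Jägersküpper 2006) and for strongly convex functions with Lipschitz gradient (Morinaga et al. 2024). Akimoto et al. (2022) cover further functions under assumptions on the probability of an improvement, a quantity that is known to cause trouble at kinks (Glasmachers 2020). Geometric convergence of non-elitist strategies has been studied for continuously differentiable scaling-invariant functions (Touré, Auger, and Hansen 2023) and near minima with nondegenerate Hessian (Gissler 2026).

The guarantees for nonsmooth functions concern other methods, which use differences of function values (Nesterov and Spokoiny 2017; Shamir 2017) or recover these differences from noisy comparisons (Chayti, El Bakkali, and Saadi 2026). Scheinberg and Xiong (2026) use comparisons alone, but spend a batch of them on estimating a normal direction at each iterate. The closest predecessor is Beyer (2001), who calculated the progress of the $(1,\lambda)$–EA on ridge functions, including the sharp ridge, by approximations for large $n$.

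Section 2 answers the question by an inequality that holds for all $n$ and $\lambda$ and becomes an equality for linear functions. An isoperimetric argument takes the place of the Taylor expansion. Section 3 derives geometric convergence for convex functions that satisfy Rudolph's bounds only at the minimum point. Although the class is larger, the resulting rate is better than his whenever $Q\ge3$. Section 4 determines what the best step length rule can achieve for this class, first in high dimension and then in fixed dimension. Section 5 discusses the limits of the results.

## 2 A Selection Inequality

Throughout, $n\ge2$ and $\lambda\ge2$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$, $S$ its boundary, $\omega$ the area of $S$, and $\sigma$ the uniform distribution on $S$. The vectors $U,U_1,\dots,U_\lambda$ are independent with distribution $\sigma$, and a prime denotes transposition. A coordinate $B$ of $U$ has density
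$$\frac{\tilde\omega}{\omega}\,(1-a^2)^{(n-3)/2},\qquad -1<a<1,$$
where $\tilde\omega$ is the area of the unit sphere of $\mathbb R^{n-1}$. Let $b(\cdot)$ be the quantile function of $B$, and let $M=M_{\lambda,n}\in(0,1)$ be the expected maximum of $\lambda$ independent copies of $B$.

**DEFINITION 1**
Given a parent $x$ and a step length $r>0$, the *selected mutation* $V$ is a vector $U_i$ for which $f(x+rU_i)$ is smallest. Ties may be broken in any way. The $(1,\lambda)$–EA is the iteration $X_{k+1}=X_k+r_kV_k$ with fresh samples in every generation. A *step length rule* chooses $r_k>0$ before these samples are drawn. It may depend on $f$ and on the entire past. □

Call a measurable map $R:S\to[0,1]$ a *ranking* if $R(U)$ is uniformly distributed. If $G(U)$ has a continuous distribution function $P$, then $P\circ G$ is a ranking that almost surely selects the same offspring as $G$. If $G(U)$ has atoms, one obtains a ranking by breaking ties with a nonzero linear function and letting $R(u)$ be the measure of the points that precede $u$.

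**LEMMA 1**
If $V$ minimizes a ranking $R$ among $U_1,\dots,U_\lambda$, then $V$ has density $\lambda(1-R)^{\lambda-1}$ with respect to $\sigma$. Equivalently, $V$ can be generated by drawing $\Pi$ with density $\lambda(\lambda-1)p(1-p)^{\lambda-2}$ on $(0,1)$ and then drawing $V$ uniformly from $A_\Pi$, where $A_p=\{R\le p\}$. Moreover, $\mathsf E[\Pi]=2/(\lambda+1)$ and $\mathsf E[1/\Pi]=\lambda$.

PROOF:
An offspring at $u$ beats the others with probability $(1-R(u))^{\lambda-1}$. The second description follows from $\sigma(A_p)=p$ and $\lambda(1-R)^{\lambda-1}=\int_R^1\lambda(\lambda-1)(1-p)^{\lambda-2}\,dp$. The two means are Beta integrals. □

The next lemma is a functional form of the fact that a flat disk is the smallest surface in a ball that cuts off a prescribed area of the boundary. Sharp trace inequalities of this kind go back to Burago and Maz'ya (1969) and Bokowski and Sperner (1979), and no novelty is claimed for the lemma. The proof given here uses the spherical isoperimetric inequality: among smoothly bounded subsets of $S$ of given measure, a cap has the smallest boundary.

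**LEMMA 2**
Let $\varphi$ be Lipschitz on $\mathbb B$. If $W$ has the distribution of $B$, then, however $W$ and $U$ are coupled,
$$\mathsf E[\varphi(U)\,W]\le\frac1\omega\int_{\mathbb B}\|\nabla\varphi\|.$$

PROOF:
By mollification and polynomial approximation it suffices to treat polynomials. For $s\in[0,1]$ let $F(s)$ be the supremum of $\mathsf E[\varphi(sU)W]$ over all couplings. The function $F$ is Lipschitz.

Suppose that $\varphi(sU)$ is not constant. Its distribution function $P_s$ is then continuous. By the rearrangement inequality the supremum is attained by $W_s=b(P_s(\varphi(sU)))$. Put $a_t=b(P_s(t))$. Since $\mathsf E[B]=0$,
$$(n-1)F(s)=(n-1)\int_{\mathbb R}\mathsf E[B;\,B>a_t]\,dt=\frac{\tilde\omega}{\omega}\int_{\mathbb R}(1-a_t^2)^{(n-1)/2}\,dt .$$
For $|a_t|<1$, the cap $\{u_1>a_t\}$ has the same measure as $\{u\in S:\varphi(su)>t\}$, and its boundary has measure $\tilde\omega(1-a_t^2)^{(n-2)/2}$. The isoperimetric inequality, applied for almost every $t$, and the coarea formula therefore give
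$$(n-1)F(s)\le s\,\mathsf E\Big[\sqrt{1-W_s^2}\;\|\nabla_T\varphi(sU)\|\Big],\tag{1}$$
where $\nabla_T$ is the part of the gradient orthogonal to $U$. If $\varphi(sU)$ is constant, then $F(s)=0$, every coupling $W_s$ is optimal, and (1) is trivial.

The function $\tilde s\mapsto\mathsf E[\varphi(\tilde sU)W_s]$ lies below $F$ and touches it at $s$. Hence $dF/ds=\mathsf E[W_s\,U'\nabla\varphi(sU)]$ for almost every $s$. Together with (1) and the Cauchy–Schwarz inequality in the plane this yields
$$\frac{d}{ds}\big(s^{n-1}F(s)\big)\le s^{n-1}\,\mathsf E\Big[W_s\,U'\nabla\varphi(sU)+\sqrt{1-W_s^2}\,\|\nabla_T\varphi(sU)\|\Big]\le s^{n-1}\,\mathsf E\|\nabla\varphi(sU)\| .$$
Integration over $[0,1]$ completes the proof. □

The link to selection is that the density of $V$ is a decreasing function of the objective function value. It therefore extends from the sphere, where the offspring lie, into the ball, where nothing is ever evaluated.

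**THEOREM 1**
Let $f$ be Lipschitz on $x+r\mathbb B$, with $\|\nabla f\|$ essentially bounded away from zero there. Suppose that a unit vector $d$ and a number $\gamma\in(0,1]$ satisfy $d'\nabla f\ge\gamma\|\nabla f\|$ almost everywhere in this ball. Then
$$\mathsf E[-d'V]\ge\gamma\,M_{\lambda,n}.\tag{2}$$
Equality holds for linear $f$ with $d'\nabla f=\gamma\|\nabla f\|$.

PROOF:
Put $G(u)=f(x+ru)$ and assume first that $G(U)$ has a continuous distribution function $P$. Approximate $\psi=\lambda(1-P)^{\lambda-1}$ uniformly by smooth nonincreasing functions $\psi_j$. Then $\varphi_j=\psi_j\circ G$ is Lipschitz on $\mathbb B$, and $-d'\nabla\varphi_j\ge\gamma\|\nabla\varphi_j\|$ almost everywhere. The variable $W=-b(P(G(U)))$ is distributed as $B$. By the divergence theorem and Lemma 2,
$$\mathsf E[-d'U\,\varphi_j(U)]=\frac1\omega\int_{\mathbb B}-d'\nabla\varphi_j\ \ge\ \frac\gamma\omega\int_{\mathbb B}\|\nabla\varphi_j\|\ \ge\ \gamma\,\mathsf E[\varphi_j(U)W].$$
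By Lemma 1 the left side tends to $\mathsf E[-d'V]$. The right side tends to $-\gamma\int_0^1\lambda(1-p)^{\lambda-1}b(p)\,dp=\gamma M$.

In general, consider $G_\epsilon(u)=G(u)-\epsilon\,d'u$. Level sets belonging to different values of $\epsilon$ meet on $S$ in null sets. Thus $G_\epsilon(U)$ has atoms for at most countably many $\epsilon$. Let $\epsilon\downarrow0$ through the other values. Because $\|\nabla G\|$ is bounded away from zero, $G_\epsilon$ satisfies the hypothesis with a constant tending to $\gamma$. For every sample, the mutation $V_\epsilon$ selected by $G_\epsilon$ is eventually a minimizer of $G$ with the largest value of $d'U_i$. Hence $\lim d'V_\epsilon\ge d'V$, and bounded convergence gives (2).

For linear $f$, symmetry gives $\mathsf E[V]=-M\,\nabla f/\|\nabla f\|$. □

## 3 Convergence Rates for Nonsmooth Convex Functions

**DEFINITION 2**
Let $K>0$, $Q\ge1$ and $L=KQ$. A convex function $f:\mathbb R^n\to\mathbb R$ with minimum $f^*=f(x^*)$ is called *$(K,Q)$–pinched* if
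$$\frac K2\|x-x^*\|^2\le f(x)-f^*\le\frac L2\|x-x^*\|^2\qquad\text{for all }x.\qquad\square$$

From now on $x^*=0$ and $f^*=0$. The class contains the $(K,Q)$–strongly convex functions of Rudolph (1997), their finite maxima with common minimum point and value, and, for suitable $K$ and $Q$, the square of every norm.

An instructive example for $Q\ge2$ is
$$f(y,z)=\frac L2\big(\gamma|y|+\beta\|z\|\big)^2,\qquad y\in\mathbb R,\ z\in\mathbb R^{n-1},\tag{3}$$
with $\gamma=Q^{-1/2}$ and $\beta=\sqrt{1-\gamma^2}$. At the parent $(1,0)$, a mutation $(u_1,w)\in S$ can be an improvement only if $\beta\|w\|\le\gamma|u_1|$, that is, $\|w\|\le\gamma$. The density of $w$ increases with $\|w\|$, so this event has probability at most $\gamma^{n-1}$, whatever the step length. For fixed $\lambda$ and large $n$, all offspring are thus almost certainly worse than the parent. For this reason progress will be measured by the distance from the minimum.

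**DEFINITION 3**
A locally Lipschitz function satisfies the *angle condition* with constant $\gamma\in(0,1]$ if $\|\nabla f\|$ is essentially bounded away from zero on compact subsets of $\mathbb R^n\setminus\{0\}$ and $y'\nabla f(y)\ge\gamma\|y\|\,\|\nabla f(y)\|$ almost everywhere. □

This condition does not require convexity. It is familiar from the theory of subgradient methods (Goffin 1977).

**LEMMA 3**
If $f$ is $(K,Q)$–pinched and $g$ is a subgradient at $y\ne0$, then $\|g\|\ge K\|y\|/2$ and $y'g\ge Q^{-1/2}\|y\|\,\|g\|$. In particular, the angle condition holds with $\gamma=Q^{-1/2}$.

PROOF:
The first claim follows from $y'g\ge f(y)\ge K\|y\|^2/2$. The point $v=Q^{-1/2}\|y\|\,g/\|g\|$ satisfies $f(v)\le K\|y\|^2/2\le f(y)$. Hence $g'(v-y)\le0$, which is the second claim. □

Now let $f$ satisfy the angle condition. Take $x\neq0$, $d=x/\|x\|$ and $r=s\|x\|$ with $0<s<\gamma$. Every point of $x+r\mathbb B$ makes an angle of at most $\arcsin s$ with $d$. Almost everywhere in this ball, the cosine between $\nabla f$ and $d$ is therefore at least $\sin(\arcsin\gamma-\arcsin s)\ge\gamma-s$. Theorem 1 gives
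$$\mathsf E[-d'V]\ge(\gamma-s)M,\tag{4}$$
and consequently
$$\mathsf E\|x+rV\|^2\le\big(1-2\gamma Ms+(1+2M)s^2\big)\,\|x\|^2 .\tag{5}$$
Minimizing over $s$ leads to the following result.

**THEOREM 2**
Let $f$ satisfy the angle condition with constant $\gamma$, let $X_0\ne0$, and let $r_k=\gamma M\|X_k\|/(1+2M)$. Then
$$\mathsf E\big[\|X_{k+1}\|^2\,\big|\,X_0,\dots,X_k\big]\le c\,\|X_k\|^2,\qquad c=1-\frac{\gamma^2M^2}{1+2M}.$$
If $f$ is $(K,Q)$–pinched, this holds with $\gamma^2=1/Q$. In that case $\mathsf E[f(X_k)]\le Q\,c^kf(X_0)$, and $q^kf(X_k)\to0$ in mean and with probability 1 for every $q\in(1,1/c)$.

PROOF:
The first assertion is (5). Lemma 3 and Definition 2 give the bound on $\mathsf E[f(X_k)]$. Thus $\sum_k\mathsf E[q^kf(X_k)]<\infty$, which implies both kinds of convergence. □

The rule above needs the distance from the minimum, much as Rudolph's rule needs the length of the gradient. In high dimension and over a finite horizon, a schedule fixed in advance does nearly as well. To show this, put
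$$\ell=4+\lceil\log\lambda\rceil,\qquad\delta=\sqrt{\ell/n}.$$
The even moments of $\sqrt n\,B$ do not exceed those of a standard normal variable, so $\mathsf E\exp(nB^2/4)\le\sqrt2$. For a unit vector $d$ and $B^*=\max_i|d'U_i|$, Jensen's inequality then gives
$$\mathsf E\exp\big((B^*)^2/(4\delta^2)\big)\le(\sqrt2\,\lambda)^{1/\ell}\le e,\qquad\text{and hence}\qquad M\le\mathsf E[B^*]\le2\delta .\tag{6}$$
The geometric schedule below is borrowed from subgradient methods (Goffin 1977), and the proof uses the exponential drift argument of Hajek (1982).

**THEOREM 3**
There is an absolute constant $a>0$ with the following property. Let $f$ satisfy the angle condition with constant $\gamma$, let $\|X_0\|\le D_0$, and let $8M\le\epsilon<1$. Put
$$D_k=D_0\exp\big(-(1-\epsilon)\gamma^2M^2k/2\big),\qquad r_k=\gamma MD_k .$$
Then $\|X_k\|\le\frac32D_k$ for all $k\le N$, with probability at least $1-N\exp(-a\epsilon^2n/\ell)$.

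PROOF:
Let $\rho=\gamma M$, $Y_k=\log(\|X_k\|/D_k)$ and $I=[0,\log(1+\epsilon/2)]$. Condition on a past with $Y_k\in I$. Then $s=r_k/\|X_k\|$ lies in $[(1-\epsilon/2)\rho,\rho]$, and with $d=X_k/\|X_k\|$,
$$Y_{k+1}-Y_k\le\Delta:=s\,d'V_k+s^2/2+(1-\epsilon)\rho^2/2 .$$
By (4),
$$\mathsf E[\Delta]\le(s-\rho)^2/2+Ms^2-\epsilon\rho^2/2\le-\epsilon\rho^2/4 .$$
Moreover, $|\Delta|\le\rho(B^*+2\delta)$. By (6) there is an absolute constant $C\ge1$ such that $\mathsf E[\Delta^2e^{\theta|\Delta|}]\le C\rho^2\delta^2$ whenever $0<\theta\rho\delta\le1$. The choice $\theta=\epsilon/(2C\delta^2)$ is admissible and gives
$$\mathsf E[e^{\theta\Delta}]\le1-\theta\epsilon\rho^2/4+C\theta^2\rho^2\delta^2/2=1 .$$
Thus $e^{\theta Y_k}$ is a supermartingale as long as $Y_k$ stays in $I$.

Initially $Y_0\le0$, and a step from below $I$ ends at a value of at most $\rho+\rho^2/2\le\epsilon/7$. The upper end of $I$ exceeds $2\epsilon/5$. To pass it, the process must therefore gain more than $\epsilon/4$ during a single stay in $I$. For each of the at most $N$ possible starting times of this stay, the maximal inequality bounds the probability by $e^{-\theta\epsilon/4}$. The claim follows with $a=1/(8C)$. □

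## 4 Asymptotics

It remains to ask how much can be gained by other step length rules.

**DEFINITION 4**
The *rate in mean* of the algorithm is $\limsup_k(\mathsf E[f(X_k)])^{1/k}$. Its *rate with probability 1* is the essential supremum of $\limsup_kf(X_k)^{1/k}$. Take the infimum of either rate over all step length rules, and then the supremum over all $(K,Q)$–pinched functions and all starting points $X_0\neq0$. The results are denoted by $c^*_{\rm mean}$ and $c^*_{\rm as}$, respectively. □

These numbers depend only on $n$, $\lambda$ and $Q$. The Borel–Cantelli lemma and Theorem 2 show that
$$c^*_{\rm as}\le c^*_{\rm mean}\le1-\frac{M^2}{(1+2M)Q}.\tag{7}$$
Two cases will be examined: growing dimension with subexponential $\lambda$, and fixed dimension with arbitrary $\lambda$.

The first case requires an estimate for a block of $j$ coordinates. Let $v\ne0$ be this block of the parent, and let $\bar u$ be the same block of $u\in S$. Put
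$$t=\frac{r^2j}{n\|v\|^2},\qquad\tau=\frac t{1+t},\qquad\xi(u)=\frac{v'\bar u}{\|v\|},\qquad\zeta(u)=\frac nj\|\bar u\|^2 .$$
Then
$$\|v+r\bar u\|^2=\|v\|^2(1+t)(1+\eta(u)),\qquad\eta=\frac{2\sqrt{tn/j}\;\xi+t(\zeta-1)}{1+t}.\tag{8}$$
Below, $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Until the end of the proof of Theorem 4, $C$ denotes absolute constants.

**LEMMA 4**
Let $\ell/j$ be smaller than a suitable absolute constant. Then
$$\big\|\max_i|\zeta(U_i)-1|\big\|_4\le C\sqrt{\ell/j},\qquad\big\|\max_i|\eta(U_i)|\big\|_4\le C\sqrt{\tau\ell/j}.\tag{9}$$
If $V$ is chosen among the $U_i$ in any way, then $\Lambda=\log\mathsf E\big[\|v\|^2/\|v+r\bar V\|^2\big]$ satisfies
$$\Lambda\le-\tau-\mathsf E[\eta(V)]+C\tau\ell/j\qquad\text{and}\qquad\Lambda\le-\tau/2+C\ell/j .\tag{10}$$

PROOF:
For every function $g$,
$$\big\|\max_i|g(U_i)|\big\|_4\le\lambda^{1/\ell}\|g(U)\|_\ell\le e\,\|g(U)\|_\ell .\tag{11}$$
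Write a standard normal vector as $\chi_nU$, with $\chi_n$ independent of $U$, and let $\chi_j$ be the length of its block. Then $\zeta(U)-1=\mathsf E[\chi_j^2/j-\chi_n^2/n\mid U]$. Bernstein's moment bound, $\|\chi_j^2/j-1\|_\ell\le C\sqrt{\ell/j}$ for $\ell\le j$, and (11) give the first part of (9). The second part follows from (6) and (8).

Assume $j\ge4\ell$. The function $\|\cdot\|^{-2\ell}$ is superharmonic in $\mathbb R^j$, and its mean over a sphere of radius $\varrho$ about $v$ is symmetric in $\varrho$ and $\|v\|$. This mean is therefore at most $\max\{\varrho,\|v\|\}^{-2\ell}$. Conditioning on $\zeta=\zeta(U)$ yields
$$\Big\|\frac1{1+\eta(U)}\Big\|_\ell\le\Big\|\frac{1+t}{\max\{1,t\zeta\}}\Big\|_\ell\le1+\|1/\zeta\|_\ell\le1+\|j/\chi_j^2\|_\ell\le1+\frac j{j-2\ell}\le3 .$$
The third inequality holds because $j/\chi_j^2$ is the product of the independent variables $1/\zeta$ and $n/\chi_n^2$, and $\|n/\chi_n^2\|_\ell\ge1$.

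Now use $1/(1+\eta)=1-\eta+\eta^2/(1+\eta)$. By (9), (11) and the Cauchy–Schwarz inequality,
$$e^\Lambda\le(1-\tau)\big(1-\mathsf E[\eta(V)]+C\tau\ell/j\big).$$
This proves the first part of (10). The second follows from $|\mathsf E[\eta(V)]|\le C\sqrt{\tau\ell/j}\le\tau/4+C^2\ell/j$. □

**THEOREM 4**
Let $Q\ge1$ be fixed, let $n\to\infty$, and let $\lambda=\lambda_n\ge2$ satisfy $\log\lambda=o(n)$. Then both $c^*_{\rm mean}$ and $c^*_{\rm as}$ are equal to
$$1-(1+o(1))\,\frac{M_{\lambda,n}^2}{Q}.$$

PROOF:
Since $M\le2\delta\to0$, the upper bounds follow from (7). It remains to bound $c^*_{\rm as}$ from below.

*The test function.* Let $\gamma=Q^{-1/2}$ and $m=\lceil n\delta\rceil$, so that $m/n\to0$ and $\ell/m\le\delta$. Split $x=(y,z)\in\mathbb R^{n-m}\times\mathbb R^m$ and define
$$h(x)=\max\{v_1'y+v_2'z:\ \|v_1\|^2+\|v_2\|^2\le1,\ \|v_1\|\le\gamma\}.$$
This is a norm with $\gamma\|x\|\le h(x)\le\|x\|$. Hence $f=Lh^2/2$ is $(K,Q)$–pinched. One has $h(x)=H(\|y\|,\|z\|)$, where $H$ is continuously differentiable in the open quadrant with gradient
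$$\alpha_1=\min\{\gamma,\|y\|/\|x\|\},\qquad\alpha_2=\sqrt{1-\alpha_1^2}.$$
This gradient is a uniformly continuous function of the direction of $(\|y\|,\|z\|)$.

Apply Lemma 4 to both blocks, marked by subscripts $y$ and $z$, and let $\kappa=\delta^{3/2}$. The main task is to show that, uniformly in $y\ne0$, $z\ne0$ and $r>0$,
$$\Lambda_y+\kappa\Lambda_z\le\gamma^2M^2+o(\delta^2).\tag{12}$$
It suffices to consider an arbitrary sequence of states $(y,z,r)$, indexed by $n$, for which the left side is nonnegative. The second part of (10) then forces $\tau_y+\kappa\tau_z=O(\delta^2)$. In particular, $\tau_y=O(\delta^2)$ and $t_y,t_z\to0$.

*The order of the offspring.* Write $o_P$ for estimates in probability that are uniform in $i\le\lambda$. In either block, $\|v\|=r\sqrt{j/(tn)}$. Thus (6), (8), (9) and the bound $|\sqrt{1+\eta}-1-\eta/2|\le\eta^2/2$ give
$$\|v+r\bar U_i\|=\|v\|\sqrt{1+t}+r\big(\xi(U_i)+o_P(\delta)\big).$$
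Also, $\eta(U_i)=o_P(1)$. Let $(\alpha_1,\alpha_2)$ now be the gradient of $H$ at $(\|y\|\sqrt{1+t_y},\|z\|\sqrt{1+t_z})$, and put
$$J=\alpha_1\xi_y+\alpha_2\xi_z,\qquad J^\perp=\alpha_2\xi_y-\alpha_1\xi_z .$$
These are two orthonormal coordinates of the mutation. By the mean value theorem,
$$h(x+rU_i)=\text{const}+r\big(J(U_i)+o_P(\delta)\big).\tag{13}$$

*The effect of selection.* Next it is shown that $\mathsf E[J^\perp(V)]=o(\delta)$ and that $M/\delta$ stays away from zero. By (6), the maxima of $|J(U_i)|/\delta$ and $|J^\perp(U_i)|/\delta$ are uniformly integrable. After passing to subsequences, there are two possibilities.

If $\lambda$ is constant, the variables $\sqrt n\,J(U_i)$ converge in distribution to independent standard normal variables. By (13), $V$ coincides with the minimizer of $J$ with probability tending to one. For that minimizer $J^\perp$ has mean zero by symmetry. Both claims follow.

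If $\lambda\to\infty$, note that $(J(U),J^\perp(U))$ is rotationally symmetric, and that for fixed $\theta>0$,
$$\mathsf P\{J(U)^2+J^\perp(U)^2>2\theta\delta^2\}=(1-2\theta\delta^2)^{(n-2)/2}=\lambda^{-\theta+o(1)}.$$
With probability tending to one, no offspring exceeds this threshold if $\theta>1$, whereas some offspring in any fixed angular sector does so if $\theta<1$. Hence
$$\max_i\big(J(U_i)^2+J^\perp(U_i)^2\big)=(2+o_P(1))\delta^2,\qquad\min_iJ(U_i)=-(\sqrt2+o_P(1))\delta .$$
Therefore $M/\delta\to\sqrt2$, and (13) implies $J^\perp(V)=o_P(\delta)$. Again both claims follow.

Since $\xi_y=\alpha_1J+\alpha_2J^\perp$, $\alpha_1\le\gamma$ and $\mathsf E[-J(V)]\le M$, one obtains $\mathsf E[-\xi_y(V)]\le\gamma M+o(\delta)$. Insert this into (8) and the first part of (10). Using (9), $\tau_y=O(\delta^2)$ and $(n-m)/n\to1$, one finds
$$\Lambda_y\le-\tau_y+2\sqrt{\tau_y}\,\gamma M+o(\delta^2)\le\gamma^2M^2+o(\delta^2).$$
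As $\kappa\Lambda_z\le C\kappa\delta=o(\delta^2)$, this proves (12).

*Conclusion.* Under any step length rule, both blocks of $X_k=(y_k,z_k)$ are almost surely nonzero for $k\ge1$. Let $\Lambda_{y,i}$ be the value of $\Lambda_y$ in generation $i$. Given the first generation,
$$\|y_k\|^{-2}\exp\Big(-\sum_{1\le i<k}\Lambda_{y,i}\Big)$$
is a nonnegative martingale and hence almost surely bounded. The same is true for $z$. Now $\|X_k\|^{-2(1+\kappa)}\le\|y_k\|^{-2}\|z_k\|^{-2\kappa}$. By (12) and $\delta=O(M)$,
$$\liminf_{k\to\infty}\frac1k\log f(X_k)\ge-(1+o(1))\,\gamma^2M^2\qquad\text{a.s.},$$
where the $o(1)$ term does not depend on the rule. □

In the second case $n$ is fixed, and $M\to1$ as $\lambda\to\infty$. The bound (7) then levels off at $1-1/(3Q)$, just as Rudolph's bound levels off at $1-1/Q^2$. Longer steps remove this barrier.

**THEOREM 5**
For every $n\ge3$ there are constants $0<a_n\le b_n<\infty$ such that, for all $\lambda\ge2$ and $Q\ge1$,
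$$a_n\min\Big\{1,\frac{\lambda^{2/(n-1)}}Q\Big\}\le1-c^*_{\rm mean}\le b_n\min\Big\{1,\frac{\lambda^{2/(n-1)}}Q\Big\}.$$
The left inequality is achieved by a rule $r_k=s\|X_k\|$ with $s$ depending only on $n$, $\lambda$ and $Q$.

PROOF:
Constants may now depend on $n$. Let $\gamma=Q^{-1/2}$, and let $|A|$ denote the area of a surface $A$.

*The left inequality.* Let $f$ be pinched and $r=s\|x\|$ with $s\le1/2$. Rescale so that $r=1$ and $D:=\|x\|=1/s\ge2$. Put $G(u)=f(x+u)$. One may break ties in favor of the largest $x'u$, since this can only increase $\|x+V\|$. Each set $A=A_p$ of Lemma 1 then lies between $S\cap\{G<t\}$ and $S\cap\{G\le t\}$ for some $t$.

Consider the convex body $\Gamma=\mathbb B\cap\{G\le t\}$ and let $\Sigma=\partial\Gamma\setminus A$. Almost everywhere on $A$ the outer normal of $\Gamma$ is $u$. On $\Sigma$ one has $G=t$, so the outer normal is almost everywhere a normalized subgradient of $f$. Apply the divergence theorem to the field $x+u$. Lemma 3 and $\|x+u\|\ge D/2$ give
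$$\int_Au'(x+u)\le n\operatorname{vol}(\Gamma)-\frac{\gamma D}2\,|\Sigma| .\tag{14}$$

The function $G$ increases strictly along rays from $-x$. Every such ray that meets the interior of $\Gamma$ therefore enters $\mathbb B$ through $A$. So $\Gamma$ is seen from $-x$ under a solid angle of at most $|A|/(D-1)^{n-1}$. All points of $\Gamma$ have distance between $D-1$ and $D+1\le3(D-1)$ from $-x$. It follows that
$$\operatorname{vol}(\Gamma)\le2\cdot3^{n-1}|A|\qquad\text{and}\qquad n\varrho\le C_1p^{1/(n-1)},$$
where $\varrho$ is the inradius of $\Gamma$. In addition, $\operatorname{vol}(\Gamma)\le\varrho\,(|A|+|\Sigma|)$, because the inner parallel bodies of a convex body have no larger surface area than the body itself.

Since $\|x+u\|^2-D^2=2u'(x+u)-1$, these estimates and (14) have two consequences. The average of $\|x+u\|^2-D^2$ over $A_p$ is at most a constant $C_2>0$ for every $p$. And it is at most $-1/2$ if
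$$C_1p^{1/(n-1)}\le\min\{1/4,\ \gamma/(2s)\}.\tag{15}$$

Choose $C_3=8C_2+4$ and
$$s=\min\Big\{\frac12,\ \frac{\gamma}{2C_1}\Big(\frac{\lambda}{C_3}\Big)^{1/(n-1)}\Big\}.$$
If $\lambda$ exceeds a suitable $\lambda_0(n)$, then (15) holds for all $p\le C_3/\lambda$. By Lemma 1 and Markov's inequality, $\mathsf P\{\Pi>C_3/\lambda\}\le2/C_3$. Thus
$$\mathsf E\|x+V\|^2\le D^2-\frac12+\frac2{C_3}\Big(C_2+\frac12\Big)=\Big(1-\frac{s^2}4\Big)D^2 ,$$
as required. For $\lambda\le\lambda_0(n)$ the claim follows from Theorem 2 and $M\ge M_{2,n}>0$.

*The right inequality.* For $Q<2$ it holds with $b_n=2$. For $Q\ge2$ take the function (3), rescale to $r=1$, and write $u=(u_1,w)$. On the unit ball of $\mathbb R^{n-1}$ define the convex function
$$g(w)=\|z+w\|-\min_{\|\tilde w\|\le1}\|z+\tilde w\|,$$
and let $w^*$ be its zero. The offspring are ordered by
$$G(u)=g(w)+\frac\gamma\beta\big(|y+u_1|-|y|\big),\qquad\text{so that}\quad|G-g|\le2\gamma|u_1|.$$
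Each level set of $G$ lies in two quadratic cones, which meet $S$ in null sets. Hence ties have probability zero.

For $A=A_p$ put $\bar g=\sup_Ag$ and $T=\max\{|u_1|:u\in S,\ g(w)\le\bar g\}$. The set $\{u\in S:g(w)\le\bar g\}$ is covered by two balls of radius $6\bar g/T$:

- If $\|z\|\le1$, the $w$–parts of any two of its points differ by at most $2\bar g$. Thus $T^2-u_1^2\le4\bar g$ and $T-|u_1|\le4\bar g/T$ on this set.
- If $\|z\|>1$, then $w^*=-z/\|z\|$ and $g(w)\ge1-w'w^*=\|u-(0,w^*)\|^2/2$. Thus $T\le\sqrt{2\bar g}$, and the set lies in a ball of radius $\sqrt{2\bar g}\le2\bar g/T$.

Consequently $p\le C(\bar g/T)^{n-1}$. On $\{g\le\bar g\}$ this gives $|G-g|\le\theta\bar g$ with $\theta=C\gamma p^{-1/(n-1)}$. Since $A$ is a sublevel set of $G$ on which $g$ has supremum $\bar g$,
$$\{u\in S:g<(1-2\theta)\bar g\}\subseteq A\subseteq\{u\in S:g\le\bar g\}.$$

Let $I_+$ and $I_-$ be the integrals of $|u_1|$ over the parts of $A$ with $u_1>0$ and $u_1<0$. They equal the volumes of the projections of these parts to $\mathbb R^{n-1}$. If $\theta<1/2$, a homothety with center $w^*$ and any positive ratio below $1-2\theta$ maps $\{g\le\bar g\}$ into $\{g<(1-2\theta)\bar g\}$. The smaller of $I_\pm$ is therefore at least $(1-2\theta)^{n-1}$ times the larger. Hence
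$$|I_+-I_-|\le2(n-1)\,\theta\,(I_++I_-),$$
which is trivially true for $\theta\ge1/2$ as well.

Let $V^{(1)}$ be the first coordinate of $V$. Lemma 1 and the inequalities of Cauchy–Schwarz and Jensen, the latter using $2/(n-1)\le1$, yield
$$\big|\mathsf E[V^{(1)}]\big|\le C\gamma\,\mathsf E\big[\Pi^{-1/(n-1)}|V^{(1)}|\big]\le C\gamma\,\lambda^{1/(n-1)}\,\|V^{(1)}\|_2 .$$
Completing the square and undoing the scaling, one obtains for every parent and every step length
$$\mathsf E\big[(y+rV^{(1)})^2\big]\ge\big(1-C^2\lambda^{2/(n-1)}/Q\big)\,y^2 .$$
If the factor on the right is positive, iterate from $y_0\ne0$ and use $f\ge Ky^2/2$. This shows that $c^*_{\rm mean}$ is at least that factor. Otherwise the claim follows from $c^*_{\rm mean}\ge0$. □

In fixed dimension $n\ge3$, a number of offspring of order $Q^{(n-1)/2}$ is thus necessary and sufficient to keep the worst-case rate in mean bounded away from one as $Q\to\infty$.

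## 5 Conclusions

The constant $M_{\lambda,n}$ entered the theory through a linear approximation, but its role does not depend on that approximation. For a given angle between the gradients and a desired direction, no arrangement of kinks makes selection less effective than it is on a linear function. For pinched convex functions in high dimension, the resulting rate is asymptotically optimal among all step length rules. Example (3) shows why it matters that the new parent may be worse than the old one.

Some restrictions should be kept in mind. The rules of Theorems 2 and 5 use the distance from the minimum. Theorem 3 needs only $\gamma$ and a bound on the initial distance, but it requires $M$ to be small and covers a finite horizon. Nothing has been proved about self-adaptive step lengths. Theorem 4 keeps $Q$ fixed. In Theorem 5 the constants depend on $n$, and the limit on the attainable speed concerns only convergence in mean. The best rate with probability 1 in fixed dimension, and the exact rate when $\log\lambda$ is proportional to $n$, are not determined here.
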